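# Estimating a mean matrix: minimax regret by ordered affine shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract** The $p\times q$ matrix $M$ is the mean in the canonical form of a Gaussian multivariate linear model whose rows carry a given order. An oracle applies its own $q\times q$ matrix to each row, subject to shrinking later rows at least as much in every direction. The matrices need not commute. This paper shows that one estimator, given by a convex program without tuning constants, tracks this oracle under every quadratic weighting of the responses. For a total order, known error covariance and bounded signal-to-noise ratio, its regret per entry is $O((q/p)^{2/3})$. When $p/q$ and the signal-to-noise bound exceed suitable constants, this is the minimax order, whereas multiple affine shrinkage on any fixed blocks has worst-case regret of order at least $(q/p)^{1/2}$. Under the same conditions, the estimator attains the minimax order $(q/p)^{1/d}$ in balanced $d$-way layouts, $d\ge2$, up to logarithmic factors. For a total order and unrestricted $M$, regret can vanish uniformly as $p\to\infty$ if and only if $q/p\to0$.

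**Keywords** Loewner order · Efron–Morris fit · Isotonic regression · Estimated risk · Oracle inequality

## 1 Introduction

Once an orthonormal basis of the regression space is chosen, a multivariate linear model with $q$ responses and a design of rank $p$ takes the form

$$y_k=m_k+e_k,\qquad 1\le k\le p. \tag{1}$$

The vectors $y_k,m_k\in R^q$ form the rows of $p\times q$ matrices $Y$ and $M$. The errors $e_k$ are independent $N(0,I)$ vectors. Section 5 allows an unknown error covariance.

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Inequalities between symmetric matrices refer to the Loewner order. The letters $K,\kappa$ denote positive absolute constants that may change from line to line, and $K_d$ depends only on $d$. The signal-to-noise ratio is $c=c(M)=|M|^2/(pq)$. For $0\le Q\le I$, an estimator $\hat M$ with rows $\hat m_k$ has risk

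$$R_Q(\hat M,M)=(pq)^{-1}\,\mathrm E\sum_k(\hat m_k-m_k)'Q(\hat m_k-m_k). \tag{2}$$

The least squares estimator $Y$ has $R_I=1$.

Beran (2008) split the rows into $s$ blocks determined by nested submodels and applied a modified Efron and Morris (1972) fit to each. He proved that this matches the best choice of one shrinkage matrix per block, as $p\to\infty$ with $q$ and $s$ fixed and $c$ bounded. Each matrix is estimated from its own block alone. Nested submodels, however, supply an order as well as a partition, and in his case study eleven of the twelve blocks are single rows. This paper asks how closely one can match an oracle that has a separate matrix for every row and is restricted only by the order.

*Ordered candidates.* Let $\preceq$ be a preorder on the rows, so that ties are allowed. Its width $w$ is the largest number of pairwise incomparable rows. The leading cases are the *total order* $1\prec\dots\prec p$ and the *$d$-way layout*, in which $d\ge2$, $p=n^d$, and the index set $\{0,\dots,n-1\}^d$ is ordered coordinatewise.

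For $q\times q$ matrices $B=(B_1,\dots,B_p)$, let $\hat M(B)$ have rows $y_k-B_ky_k$. The candidate class is

$$\mathcal B_Q=\{B:\ B_j'QB_j\le B_k'QB_k\le Q\ \text{ whenever } j\preceq k\}. \tag{3}$$

Thus the part removed from any vector, measured by the loss, grows along the order and never exceeds the whole. The $B_k$ need not be symmetric or commute. No order assumption is made on $M$. The *regret* of an estimator is

$$D_Q(\hat M,M)=R_Q(\hat M,M)-\inf_{B\in\mathcal B_Q}R_Q(\hat M(B),M). \tag{4}$$

*Isotonic shrinkage.* Call a family of symmetric matrices $C_k$ *isotonic* if $C_j\le C_k$ whenever $j\preceq k$. Define

$$\hat C=\operatorname*{argmin}_{C\text{ isotonic},\ 0<C_k\le I}\ \sum_k\,(y_k'C_ky_k-\log\det C_k),\qquad \hat M_{\rm iso}=\hat M(\hat C). \tag{5}$$

The criterion is strictly convex with compact sublevel sets, so $\hat C$ exists and is unique. It does not involve $Q$. The main result, Theorem 3, states that for all $p,q,M,Q$ and every preorder,

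$$D_Q(\hat M_{\rm iso},M)\le K\Big(\frac{wq}{p}\Big)^{2/3}\ell^{1/3},\qquad \ell=\min\Big\{\log(2+c),\frac{p}{wq}\Big\}. \tag{6}$$

Theorem 1 gives lower bounds for $Q=I$ over $c(M)\le\gamma$, where $\gamma$ is any sufficiently large fixed number. Together with the other results, they yield the following.

- For the total order and $p$ above an absolute constant, the minimax regret has exact order $\min\{1,q/p\}^{2/3}$. When $p/q$ is large, Beran's estimator has worst-case regret at least $\kappa(q/p)^{1/2}$, whatever its fixed blocks (Proposition 1).
- For the total order and unrestricted $M$, (6) is at most $K(q/p)^{1/3}$. As $p\to\infty$, the oracle is therefore uniformly attainable exactly when $q/p\to0$.
- For the $d$-way layout with $p/q$ large, the minimax regret is $(q/p)^{1/d}$ up to logarithmic factors, and $\hat M_{\rm iso}$ attains it in this sense (Theorem 5).

These are the rates of scalar isotonic regression with $p/q$ observations (Zhang 2002; Chatterjee et al. 2018; Han et al. 2019). Whether the logarithmic factors in the upper bounds are necessary is not settled here.

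For $q=1$ and the total order, (5) is the monotone modulation estimator of Beran and Dümbgen (1998). Its empirical Bayes form goes back to Deaton (1980). Ma et al. (2015) showed that likelihood and estimated risk select the same estimator in that case. Their regret bound, like that of Beran and Dümbgen, has order $p^{-1/2}$. For $q>1$, likelihood fitting of Loewner-ordered covariance matrices and its duality theory are due to Calvin and Dykstra (1991).

The aim of adapting to all $Q$ at once comes from Matsuda (2022). He proved that a blockwise Efron–Morris estimator is exactly adaptive over Sobolev ellipsoids for fixed $q$, using monotone oracles that are diagonal in an eigenbasis of $Q$. Solnon et al. (2012) obtained oracle inequalities for matrix penalties drawn from a finite or jointly diagonalizable set. The present results require no common eigenbasis and determine the dependence on $q$.

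## 2 Oracle estimators

This section shows how closely any estimator can approach the oracle, and then discusses the class (3). We use repeatedly that an $r\times s$ standard Gaussian matrix $G$ satisfies

$$\mathrm P(\|G\|>\sqrt r+\sqrt s+t)\le e^{-t^2/2},\qquad \mathrm P(\sigma_{\min}(G)<\sqrt r-\sqrt s-t)\le e^{-t^2/2}, \tag{7}$$

the second bound when $r\ge s$ (Davidson and Szarek 2001).

### 2.1 Lower bounds on regret

Let $D^*(\gamma)=\inf_{\hat M}\sup_{c(M)\le\gamma}D_I(\hat M,M)$.

**Theorem 1** *There are positive constants $\gamma_0,p_0,\kappa$ such that the following hold for $\gamma\ge\gamma_0$.*

(a) *For the total order with $p\ge p_0$, $\ D^*(\gamma)\ge\kappa\min\{1,q/p\}^{2/3}$.*

(b) *For $w$ mutually incomparable total orders, each on $p/w\ge p_0q$ rows, $\ D^*(\gamma)\ge\kappa(wq/p)^{2/3}$.*

(c) *For the $d$-way layout with $p\ge p_0q$, $\ D^*(\gamma)\ge\kappa(q/p)^{1/d}$. In this part the three constants depend on $d$.*

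*Proof* Let $C$ be a random element of $\mathcal B_I$ with symmetric components $I/2\le C_k\le I$. Given $C$, draw the $m_k$ independently from $N(0,C_k^{-1}-I)$. Then $y_k\sim N(0,C_k^{-1})$ and $\hat M(C)=\mathrm E(M\mid Y,C)$. With $\bar C=\mathrm E(C\mid Y)$, the prior average of $pq\,D_I(\hat M,M)$ is therefore at least

$$\mathrm E|\hat M-\hat M(C)|^2\ \ge\ \mathrm E\sum_k|(C_k-\bar C_k)y_k|^2. \tag{8}$$

Prior mass outside the ball $c(M)\le\gamma$ is harmless. After projecting $\hat M$ onto the ball, we may assume $R_I(\hat M,M)\le6c(M)$ outside it. Given $C$, the variable $c(M)$ has mean $\mu\le1$ and variance at most $2/(pq)$. If $c>\gamma\ge2$, then $c\le4(c-\mu)^2/\gamma$. So the outside contributes at most $48/(\gamma pq)$ to the average regret. Each claimed bound is at least $\kappa/(pq)$, so for large $\gamma_0$ it suffices to bound (8).

*One cell.* Take a set of $r\ge64q$ rows and numbers $a,\varepsilon>0$ with $r\varepsilon^2\le q$ and $[a-\varepsilon,a+\varepsilon]\subset[1/2,1]$. On these rows put

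$$C_k=aI+\varepsilon S/\max\{\|S\|,10\sqrt q\}, \tag{9}$$

where $S$ is symmetric with independent random signs on and above the diagonal. Different cells use independent matrices $S$. We claim that the cell contributes at least $rq\varepsilon^2/1600$ to (8).

Hoeffding's inequality and a $1/4$-net of the sphere give $\mathrm P(\|S\|>8\sqrt q)\le2\cdot9^qe^{-4q}<1/2$. Fix an entry of $S$. Changing its sign changes $\|S\|$ by at most 2. Hence, with probability at least $1/2$ over the other signs, $\|S\|\le10\sqrt q$ for both values of this sign.

In that event the two values of $C_k$ differ by $2\eta$ in the chosen entry, where $\eta=\varepsilon/(10\sqrt q)$, and by at most $8\eta^2$ in squared norm. For precision matrices above $I/2$, the Kullback–Leibler divergence between centered normal laws is at most the squared norm of their difference. So the two laws of $Y$ have divergence at most $8r\eta^2\le0.08$ and total variation distance at most $0.2$.

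Let $\mathcal A$ be the event that $\sum y_ky_k'\ge(r/4)I$, the sum being over the cell. By (7), it has probability above $0.98$ under both laws. The minimum of the two densities thus has mass at least $1/2$ on $\mathcal A$. It follows that the squared error of $\bar C_k$ in the chosen entry has expectation at least $\eta^2/4$ on $\mathcal A$. Summing over the $q^2$ entries and multiplying by $r/4$ proves the claim.

*Total orders.* Suppose $p\ge p_0q$. Take $N=\lceil(p/q)^{1/3}\rceil$ consecutive cells of $r=\lfloor p/N\rfloor$ rows, with $\varepsilon=1/(4N)$ and $a=1/2+(2i-1)\varepsilon$ in cell $i$. Put $C_k=I$ on the remaining rows. The spectra in successive cells lie in successive intervals, so $C\in\mathcal B_I$. The conditions on $r$ hold for large $p_0$, and (8) is at least $\kappa pq(q/p)^{2/3}$. Independent repetition on $w$ total orders proves (b).

If $p/p_0<q<4p$, use this prior on $\lfloor p/p_0\rfloor$ columns and set the other columns of $M$ to zero. Then (8) is at least $\kappa pq$. If $q\ge4p$, take $C_k=I/2$, for which the Bayes risk is $1/2$. The candidate that projects every row onto the span of $m_1,\dots,m_p$ has risk at most $1/4$, so the average regret is at least $1/4$. This proves (a).

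*Layouts.* Let $b=\lceil(64q)^{1/d}\rceil$ and $N=\lfloor n/b\rfloor$. Cut the index set into cubes of side $b$, and give row $k$ the level $\sum_i\lfloor k_i/b\rfloor$. Some level contains at least $N^{d-1}/d$ full cubes. Rows in different cubes of one level are incomparable. On these full cubes use (9) with $a=3/4$ and $\varepsilon^2=q/b^d$. Put $C_k=3I/4$ on the rest of that level, $I/2$ on lower levels and $I$ on higher levels. Then $C\in\mathcal B_I$, and (8) is at least $N^{d-1}q^2/(1600d)$. This proves (c). □

### 2.2 Remarks on the candidate class

*Remark 1* Let $\lambda_k\ge0$ be isotonic scalars and let $A\ge0$ be any $q\times q$ matrix. Least squares with penalty $\sum_k\lambda_km_k'Am_k$ gives $B_k=\lambda_kA(I+\lambda_kA)^{-1}$, which lies in $\mathcal B_I$. So the oracle is at least as good as the best multivariate smoothing spline or multi-task ridge fit in the chosen penalty basis, over all $A$. The class $\mathcal B_I$ also contains all isotonic families of orthogonal projections, which give nested reduced-rank fits.

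*Remark 2* One might instead use all symmetric $0\le B_1\le\dots\le B_p\le I$. This class is larger than the symmetric part of $\mathcal B_I$ with $B_k\ge0$, because squaring does not preserve the Loewner order. Its oracle is not uniformly attainable: for $q=2$, $Q=I$ and every $p$, each estimator has supremum regret at least $1/2$ against it.

To see this, take $m_k=(t+a_k,b_k)'$ with $|a_k|,|b_k|\le\alpha$. Fix $0<\eta<1/2$ and put

$$\beta_k=1-2\eta+\frac{\eta k}{p},\qquad B_k=\begin{pmatrix}\eta k/(pt)&-\beta_kb_k/t\\-\beta_kb_k/t&\beta_k\end{pmatrix}.$$

For large $t$ these matrices increase and lie between $0$ and $I$. As $t\to\infty$, their risk is at most $(1+5\eta^2)/2+o(1)$, uniformly over the cube of means. The minimax risk over the cube does not depend on $t$ and tends to 1 as $\alpha\to\infty$.

## 3 Adaptive estimators

This section establishes two deterministic properties of (5) and relates the estimator to earlier procedures.

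### 3.1 Estimated risk and stability

For fixed $B$, an unbiased estimator of $R_Q(\hat M(B),M)$ is

$$\hat r_Q(B)=(pq)^{-1}\sum_k\big[y_k'B_k'QB_ky_k-2\operatorname{tr}(QB_k)+\operatorname{tr}Q\big].$$

Although $\hat C$ need not lie in $\mathcal B_Q$, its estimated risk is no larger than that of any member, for every $Q$.

**Theorem 2** *The following hold for every preorder and all data.*

(a) *For every $Q\ge0$ and $B\in\mathcal B_Q$,*

$$pq\,[\hat r_Q(B)-\hat r_Q(\hat C)]\ge\sum_k\operatorname{tr}[Q(B_k-\hat C_k)(B_k-\hat C_k)']. \tag{10}$$

(b) *Let $\tilde C$ be the fit (5) to a second data matrix $\tilde Y$. Put $H_k=\tilde C_k-\hat C_k$, $z_k=(y_k+\tilde y_k)/2$ and $v_k=(y_k-\tilde y_k)/2$. Then*

$$\sum_k(|H_kz_k|^2+|H_kv_k|^2)\le4\sum_kv_k'H_kz_k. \tag{11}$$

*Proof* Let $V_k=\hat C_k^{-1}\ge I$. Adjoin a last index $\infty$ with $\hat C_\infty=I$. Treat ties as equality constraints. The other constraints are strictly feasible, so Lagrange multipliers exist. A multiplier for a tie is a difference of two positive semidefinite matrices. Hence there are matrices $\Gamma_{jk}\ge0$, indexed by the pairs $j\preceq k$ with $k=\infty$ allowed, such that $\Gamma_{jk}\hat C_j=\Gamma_{jk}\hat C_k$ and

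$$\sum_k\operatorname{tr}[F_k(y_ky_k'-V_k)]=\sum_{j\preceq k}\operatorname{tr}[\Gamma_{jk}(F_k-F_j)] \tag{12}$$

for all symmetric $F_k$, with $F_\infty=0$. The slackness relation and its transpose give

$$\hat C_j\Gamma_{jk}\hat C_j=\hat C_k\Gamma_{jk}\hat C_k. \tag{13}$$

This identity takes the place of commutativity. If $F$ is isotonic with $F_k\le I$, then (12) applied to $F-\hat C$ yields

$$\sum_ky_k'(\hat C_k-F_k)y_k\le\sum_k\operatorname{tr}(I-F_kV_k). \tag{14}$$

For (a), put $F_k=B_k'QB_k-\hat C_kQ\hat C_k$ and $B_\infty=I$. By (3) and (13), the right side of (12) is nonnegative. The left side of (10) is therefore at least

$$\sum_k\{\operatorname{tr}(F_kV_k)-2\operatorname{tr}[Q(B_k-\hat C_k)]\}=\sum_k\operatorname{tr}[Q(B_k-\hat C_k)V_k(B_k-\hat C_k)'].$$

Now use $V_k\ge I$.

For (b), let $\tilde V_k=\tilde C_k^{-1}$, $\tilde V_\infty=I$, and

$$F_k=\hat C_k\tilde V_k\hat C_k-\hat C_k=H_k\tilde V_kH_k-H_k.$$

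By (13), the right side of (12) equals $\sum\operatorname{tr}[\hat C_j\Gamma_{jk}\hat C_j(\tilde V_k-\tilde V_j)]$. This is nonpositive because inversion reverses the Loewner order. Hence

$$\sum_ky_k'F_ky_k\le\sum_k\operatorname{tr}(\hat C_k\tilde V_k-I)\le-\sum_k\tilde y_k'H_k\tilde y_k,$$

where the last step is (14) for the data $\tilde Y$ and the isotonic family $\hat C$. Since $\tilde V_k\ge I$,

$$\sum_k|H_ky_k|^2\le\sum_k(y_k'H_ky_k-\tilde y_k'H_k\tilde y_k)=4\sum_kv_k'H_kz_k.$$

Exchanging the two data sets gives the same bound for $\sum_k|H_k\tilde y_k|^2$. The average of the two bounds is (11). □

The choices $F=0$ and $F=I$ in (14) give two bounds needed later:

$$\sum_ky_k'\hat C_ky_k\le pq,\qquad\sum_k\operatorname{tr}(V_k-I)\le|Y|^2. \tag{15}$$

### 3.2 Examples

*Example 1* (Contrasts). For a unit vector $a$ and $Q=aa'$, the class (3) contains $B_k=\beta_kI$ for all isotonic $\beta_k\in[0,1]$. Thus (6) compares $\hat M_{\rm iso}a$ with the best monotone shrinkage of $Ya$, for every $a$.

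*Example 2* (Multiple affine shrinkage). Tie the rows within each of $s$ blocks and make different blocks incomparable, so that $w=s$. On a block of $r$ rows, (5) multiplies each singular value $l$ by $(1-r/l^2)_+$. This is the estimator $\hat M_{\rm sym}$ of Beran (2008) with unit variance. Bound (6) extends his risk comparison to all $M$ whenever $sq/p\to0$.

When the rows are totally ordered, no fixed blocking can replace the order.

**Proposition 1** *Let regret refer to the total order. If $p/q$ and $\gamma$ exceed absolute constants, then for every fixed partition of the rows,*

$$\sup_{c(M)\le\gamma}D_I(\hat M_{\rm sym},M)\ge\kappa(q/p)^{1/2}.$$

*Proof* Suppose some block has $r\ge(pq)^{1/2}$ rows. Use the prior of Theorem 1 with $C_k=I/2$ up to the median row of that block and $C_k=I$ afterwards. By (7), with probability at least $0.96$ both halves of the block have $\sum y_ky_k'\ge\lfloor r/2\rfloor I/4$. Any single matrix is at distance at least $\sqrt q/4$ from $I/2$ or from $I$. So the left side of (8) is at least $\kappa rq$. The restriction to the ball works as before, because $R_I(\hat M_{\rm sym},M)\le4c+2$.

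Otherwise take $M=0$, where the oracle risk is zero. For a block of $r$ rows put $a=\min(r,q)$ and $b=\max(r,q)$. Its squared singular values $l_i^2$ are the eigenvalues of an $a\times a$ Wishart matrix $W$ with $b$ degrees of freedom. The matrix $X=W-bI$ has

$$\mathrm E\operatorname{tr}X=0,\qquad \mathrm E\operatorname{tr}X^2=ab(a+1),\qquad \mathrm E\operatorname{tr}X^4\le Ka^3b^2,$$

the last by (7). Hölder's inequality gives $\mathrm E\sum_i(l_i^2-b)_+\ge\kappa a\sqrt{ab}$. Also $\mathrm E\sum_i(l_i^2-r)=a(b-r)$. Together these imply $\mathrm E\sum_i(l_i^2-r)_+\ge\kappa q\sqrt{ar}$.

Since $\mathrm E\sum_il_i^2=rq$, the Cauchy–Schwarz inequality shows that the block's expected squared error $\mathrm E\sum_i(l_i^2-r)_+^2/l_i^2$ is at least $\kappa qa\ge\kappa qr(q/p)^{1/2}$. Sum over the blocks. □

## 4 Risk theory

This section bounds the bias of the estimated risk,

$$\omega_Q=pq\,[R_Q(\hat M_{\rm iso},M)-\mathrm E\hat r_Q(\hat C)],$$

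which Tibshirani and Rosset (2019) call excess optimism. Taking expectations in (10) gives, for $B\in\mathcal B_Q$,

$$pq\,[R_Q(\hat M_{\rm iso},M)-R_Q(\hat M(B),M)]\le\omega_Q-\mathrm E\sum_k\operatorname{tr}[Q(B_k-\hat C_k)(B_k-\hat C_k)']. \tag{16}$$

In particular $D_Q(\hat M_{\rm iso},M)\le\omega_Q/(pq)$.

### 4.1 Two lemmas

Let $\tilde y_k=m_k+\tilde e_k$ be an independent copy of the data. Use the notation of Theorem 2(b) and put $u_k=(e_k+\tilde e_k)/2$. The arrays $u$ and $v$ are independent, and $z_k=m_k+u_k$. So in each of the two pairs

$$(g,x)=(\sqrt2\,v,\ z),\qquad(g,x)=(\sqrt2\,u,\ v), \tag{17}$$

the array $g$ is standard Gaussian and independent of $x$. Write $Hx=(H_kx_k)$, $\langle g,x\rangle=\sum_kg_k'x_k$ and $h^2=\mathrm E(|Hz|^2+|Hv|^2)$. For a set $J$ of rows, $x_J$ is the matrix with rows $x_k'$, $k\in J$.

**Lemma 1** *For $0\le Q\le I$,*

$$\omega_Q=2\,\mathrm E[\langle v,QHz\rangle+\langle u,QHv\rangle],\qquad|\omega_Q|\le8pq. \tag{18}$$

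*Moreover, $|\omega_Q|\le K\delta$ if, for both pairs (17) and every matrix $T$ with $\|T\|\le1$,*

$$\mathrm E|\langle g,THx\rangle|\le\delta^{1/2}h+\delta. \tag{19}$$

*Proof* Expanding the loss gives $\omega_Q=-2\mathrm E\sum_k\operatorname{tr}[Q\hat C_k(y_ke_k'-I)]$. The matrix $y_ke_k'-I$ has mean zero and is independent of $\tilde C$. By symmetry between the two copies,

$$\omega_Q=\mathrm E\sum_k\operatorname{tr}[QH_k(y_ke_k'-\tilde y_k\tilde e_k')].$$

The identity in (18) follows because $y_ke_k'-\tilde y_k\tilde e_k'=2(z_kv_k'+v_ku_k')$. By (11), $|Hz|^2+|Hv|^2\le16|v|^2$. This gives the bound $8pq$ and shows that $h$ is finite. Under (19), inequality (11) gives $h^2\le4(\delta^{1/2}h+\delta)$, so $h^2\le K\delta$. Apply (19) again with $T=Q$. □

The second lemma says that a small change in Gaussian noise makes it nearly orthogonal to every increasing matrix sequence.

**Lemma 2** *Fix $x_1,\dots,x_n\in R^q$, numbers $\rho,\lambda>0$ and a subspace $\mathcal S\subset R^n$. Let $\mathcal K$ be the set of $n\times q$ matrices, with rows $g_k'$ and with columns orthogonal to $\mathcal S$, such that*

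$$\Big|\sum_kg_k'TC_kx_k\Big|\le\lambda\Big(\operatorname{tr}C_n+\rho^{-1}\sum_kx_k'C_kx_k\Big) \tag{20}$$

*whenever $\|T\|\le1$ and $0\le C_1\le\dots\le C_n$. A standard Gaussian matrix $G$ satisfies*

$$\mathrm E\operatorname{dist}^2(G,\mathcal K)\le q\dim\mathcal S+\frac{Kq^2\mathcal E}{\lambda^2},\qquad \mathcal E=\rho\min\Big\{n,\ q\log\Big(1+\frac{|x|^2}{\rho q}\Big)\Big\}.$$

The proof uses two published facts about standard Gaussian measure. The measure of an intersection of closed symmetric convex sets is at least the product of their measures (Royen 2014). The transportation inequality of Talagrand (1996) gives $\mathrm E\operatorname{dist}^2(G,\mathcal A)\le-2\log\mathrm P(G\in\mathcal A)$ for closed $\mathcal A$. The sequential removal of singular components below was suggested by the matrix sketch of Liberty (2013).

*Proof* Put $\Omega_k=I+\rho^{-1}\sum_{j\ge k}x_jx_j'$. Let $N_k$ be the $n\times q$ matrix whose row $j$ is $x_j'\Omega_k^{-1/2}$ for $j\ge k$ and zero otherwise. With $C_0=0$ and $\Delta_k=C_k-C_{k-1}$,

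$$\sum_kg_k'TC_kx_k=\sum_k\operatorname{tr}(T\Delta_k\Omega_k^{1/2}N_k'G).$$

Since $\Omega_k\ge I$, the $k$th term on the right has absolute value at most

$$\|N_k'G\|\,|\Delta_k^{1/2}|\,|\Delta_k^{1/2}\Omega_k^{1/2}|\le\|N_k'G\|\operatorname{tr}(\Delta_k\Omega_k).$$

These traces add up to the bracket in (20). So (20) holds if $\max_k\|N_k'G\|\le\lambda$.

Let $a_k=\Omega_k^{-1/2}x_k$, let $\Theta_k=\Omega_{k+1}^{1/2}\Omega_k^{-1/2}$, and let $\iota_k$ be the $k$th coordinate vector of $R^n$. Then $\|\Theta_k\|\le1$ and $N_k=N_{k+1}\Theta_k+\iota_ka_k'$. Because $|a_k|^2=\rho(1-\det\Omega_{k+1}/\det\Omega_k)$,

$$\sum_k|a_k|^2\le\rho\min\{n,\log\det\Omega_1\}\le\mathcal E.$$

*Removing large components.* For $t>0$ put $P_{n+1}(t)=0$. Obtain $P_k(t)$ from $P_{k+1}(t)\Theta_k+\iota_ka_k'$ by deleting every singular component whose singular value exceeds $t$. Thus $\|P_k(t)\|\le t$.

Deletion preserves zero rows, so row $k$ of $P_{k+1}(t)$ is zero. Step $k$ therefore adds at most $|a_k|^2$ to the squared norm, while each deletion removes more than $t^2$. At most $\mathcal E/t^2$ components are deleted in all. The columns of every $N_k-P_k(t)$ lie in the span of the deleted left singular vectors.

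Take $t=\lambda/(24\sqrt q)$. Let $\Pi$ project onto the orthogonal complement of the sum of that span and $\mathcal S$. Then

$$N_k'\Pi=P_k(t)'\Pi,\qquad \mathrm E|(I-\Pi)G|^2\le q\dim\mathcal S+q\mathcal E/t^2.$$

*Chaining.* Put $t_i=2^{-i}t$ and $Z_{ik}=P_k(t_i)-P_k(t_{i+1})$. Then $P_k(t)=\sum_{i\ge0}Z_{ik}$ and $\|Z_{ik}\|\le2t_i$. Let $\mathcal T_i$ be the set of steps at which a deletion occurs for threshold $t_i$ or $t_{i+1}$. It has at most $5\cdot4^i\mathcal E/t^2$ elements. At every other step, $Z_{ik}=Z_{i,k+1}\Theta_k$. Hence the bounds

$$\|Z_{ik}'\Pi G\|\le2t_i\,(2\sqrt q+2\sqrt{i+1}) \tag{21}$$

hold for all $k$ once they hold for $k\in\mathcal T_i$.

Let $\mathcal A$ be the set of $G$ satisfying (21) for all $i$ and $k$. By (7), each condition fails with probability at most $e^{-2(i+1)}$. Royen's inequality gives

$$-\log\mathrm P(G\in\mathcal A)\le\sum_{i\ge0}5\cdot4^i(\mathcal E/t^2)\cdot2e^{-2(i+1)}\le3\mathcal E/t^2.$$

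Summing (21) over $i$ shows that $\|N_k'\Pi G\|\le24t\sqrt q=\lambda$ on $\mathcal A$. So $\Pi\mathcal A\subset\mathcal K$, and

$$\operatorname{dist}^2(G,\mathcal K)\le|(I-\Pi)G|^2+\operatorname{dist}^2(G,\mathcal A).$$

By Talagrand's inequality, the expectation is at most $q\dim\mathcal S+7q\mathcal E/t^2$. □

### 4.2 Regret under an arbitrary order

**Theorem 3** *Under model (1), for every preorder of width $w$, every $M$ and every $0\le Q\le I$,*

$$D_Q(\hat M_{\rm iso},M)\le\frac{|\omega_Q|}{pq}\le K\min\Big\{1,\Big(\frac{wq}p\Big)^{2/3}\ell^{1/3}\Big\},$$

*where $\ell$ is defined in (6).*

*Proof* By the theorem of Dilworth (1950), the rows can be partitioned into $w$ chains. Fix a pair (17) and condition on $x$. Apply Lemma 2 on each chain with $\rho=p/w$ and $\mathcal S=\{0\}$. Let $\xi^2$ be the sum of the squared distances. Replace $g$ by the nearest points, and apply (20) to $\hat C$ and to $\tilde C$. This gives

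$$|\langle g,THx\rangle|\le\xi\,|Hx|+\lambda\Big[2wq+\frac wp\sum_kx_k'(\hat C_k+\tilde C_k)x_k\Big]. \tag{22}$$

Since $z=y-v=\tilde y+v$ and $\mathrm E|v|^2=pq/2$, the first bound in (15) shows that the bracket has expectation at most $8wq$.

Also $\mathrm E|x|^2\le pq(c+1/2)$. By concavity of the logarithm, the quantities $\mathcal E$ for the $w$ chains have expected sum at most $pq\ell$. Thus $\mathrm E\xi^2\le Kpq^3\ell/\lambda^2$.

Choose $\delta=pq(wq/p)^{2/3}\ell^{1/3}$ and $\lambda=\delta/(wq)$. Then $\mathrm E\xi^2\le K\delta$, and (22) gives (19) with $K\delta$ in place of $\delta$. Lemma 1 and (16) complete the proof. □

### 4.3 Oracles with few degrees of freedom

In smoothing problems, good candidates have far fewer than $pq$ degrees of freedom. The estimator adapts to this as well.

**Theorem 4** *Suppose that model (1) holds, the order is total, and $\chi^{-1}I\le Q\le I$. For $B\in\mathcal B_Q$ put $f=\sum_k\operatorname{tr}(I-B_k)$, and let $L=\log(2+|M|^2)$. Then*

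$$pq\,[R_Q(\hat M_{\rm iso},M)-R_Q(\hat M(B),M)]\le Kq^{4/3}(fL)^{1/3}+Kq^2(\chi L)^{1/2}\log(2p).$$

*Proof* Let $J_0$ consist of the rows $k\le q$. For $i\ge1$ with $n_i=2^{i-1}q<p$, let $J_i$ consist of the rows $n_i<k\le2n_i$. Fix $i\ge1$ and write $n=n_i$, $J=J_i$ and $\alpha_i=\mathrm E\operatorname{tr}(I-\hat C_n)+q/n$.

Apply (14) with $F_k=\hat C_n$ on $J$ and $F_k=\hat C_k$ elsewhere. This gives

$$\sum_Jy_k'(\hat C_k-\hat C_n)y_k\le n\operatorname{tr}(I-\hat C_n).$$

The same sum with $v$ in place of $y$ is at most $\|v_J\|^2\operatorname{tr}(I-\hat C_n)$. By (7), its expectation is at most $4n\alpha_i$. Hence, for $x=z$ and for $x=v$,

$$n^{-1}\mathrm E\sum_Jx_k'(\hat C_k-\hat C_n)x_k\le K\alpha_i,$$

and likewise for $\tilde C$.

Put $\delta_i=q^2+q\alpha_i^{2/3}(nL)^{1/3}$. Use Lemma 2 on $J$ with $\rho=n$, $\lambda=\delta_i/\alpha_i$, and $\mathcal S$ the column space of $x_J$. Here $\mathrm E\,\mathcal E\le nqL$, so the expected squared distance is at most $K\delta_i$. Orthogonality to $\mathcal S$ removes the contribution of the constant matrix $H_n$. Applying (20) to $\hat C_k-\hat C_n$ and $\tilde C_k-\tilde C_n$ then gives

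$$\mathrm E\Big|\sum_Jg_k'TH_kx_k\Big|\le K\delta_i^{1/2}\Big(\mathrm E\sum_J|H_kx_k|^2\Big)^{1/2}+K\delta_i.$$

On $J_0$ this holds with $\delta_0=q^2$ by the Cauchy–Schwarz inequality. Summing over $i$ and using Lemma 1, we obtain $\omega_Q\le K\sum_i\delta_i$.

Each $B_k$ is similar to a contraction, so $0\le\operatorname{tr}(I-B_k)\le2q$. Let $b_i=\mathrm E\sum_{J_{i-1}}|B_k-\hat C_k|^2$. The range $J_{i-1}$ has at least $n_i/2$ rows and ends at $n_i$. Since $\hat C$ increases,

$$\alpha_i\le q/n_i+2\min\{q,f/n_i\}+(2qb_i/n_i)^{1/2}.$$

Consequently

$$\delta_i\le KL^{1/3}\big[q^2+q\min\{q^{2/3}n_i^{1/3},\,f^{2/3}n_i^{-1/3}\}+q^{4/3}b_i^{1/3}\big].$$

The middle terms decrease geometrically on both sides of $n_i=f/q$, and contribute at most $Kq^{4/3}(fL)^{1/3}$ in total. By Young's inequality,

$$Kq^{4/3}(Lb_i)^{1/3}\le b_i/\chi+K^{3/2}q^2(\chi L)^{1/2}.$$

The sum of the $b_i/\chi$ is absorbed by the last term in (16). There are at most $K\log(2p)$ ranges. □

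For illustration, take $Q=I$ and an ellipsoid $\sum_km_k'A_km_k\le1$ with commuting matrices $0<A_1\le\dots\le A_p$. The minimax linear filter of Pinsker (1980) lies in $\mathcal B_I$, and its maximum risk is $f/(pq)$. Let $\bar L$ be the maximum of $L$ on the ellipsoid. Without knowing the $A_k$ or their eigenvectors, $\hat M_{\rm iso}$ has maximum risk at most $(1+o(1))f/(pq)$ whenever $q^2(\bar L+\bar L^{1/2}\log 2p)=o(f)$.

### 4.4 Multiway layouts

Theorem 1(b) shows that the dependence on $w$ in Theorem 3 cannot be improved in general. In a layout, comparisons between different chains give a faster rate.

**Theorem 5** *Under model (1) with the $d$-way layout, put $\Lambda=\log(2+p+pc)$. For every $M$ and every $0\le Q\le I$,*

$$D_Q(\hat M_{\rm iso},M)\le K_d\Big(\frac{q+\log p}{p}\Big)^{1/d}\times\begin{cases}\Lambda^{3/2},&d=2,\\ \Lambda^{1/2},&d\ge3.\end{cases}$$

*Proof* Let $b_0$ be the least power of two with $b_0^d\ge q+\log p$. If $b_0>n$, the bound $8pq$ in (18) suffices. Otherwise let $b_1$ be the power of two in $[n,2n)$. By (18) and symmetry, it is enough to bound $\mathrm E|\langle g,Q\hat Cx\rangle|$ for the pairs (17).

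For a power of two $b\in[b_0,b_1]$, let $\hat C^b_k$ be the value of $\hat C$ at $b\lfloor k/b\rfloor$, with rounding done coordinatewise. This family is isotonic and constant on cells of side $b$. The cells fall into at most $K_d(n/b)^{d-1}$ diagonals, along each of which they are totally ordered. For an isotonic real function $\varphi$, telescoping along the diagonals gives

$$\sum_{\text{cells }J}(\max_J\varphi-\min_J\varphi)\le K_d(n/b)^{d-1}(\max\varphi-\min\varphi). \tag{23}$$

By (7), $\mathrm E\max_J\|g_J\|^2\le Kb^d$. Using (23) with $\varphi=\operatorname{tr}\hat C$, we get for $\|T\|\le1$

$$\mathrm E\sum_k(Tg_k)'(\hat C_k-\hat C_k^b)Tg_k\le K_d\,pq\,b/n. \tag{24}$$

Next, (14), the inequality $1-t\le-\log t$, and (23) with $\varphi=\log\det\hat C$ give

$$\sum_ky_k'(\hat C_k-\hat C^b_k)y_k\le\sum_k(\log\det\hat C_k-\log\det\hat C_k^b)\le K_d\,(pb/n)\log\det V_0,$$

where $0$ is the least index. By (15), $\mathrm E\log\det V_0\le q\Lambda$. Together with (24), this shows that for $x=z$ and for $x=v$,

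$$\mathrm E\sum_kx_k'(\hat C_k-\hat C_k^b)x_k\le K_d\,pq\Lambda\,b/n. \tag{25}$$

Now decompose, with $b$ running over powers of two,

$$\hat C=(\hat C-\hat C^{b_0})+\sum_{b_0\le b<b_1}(\hat C^b-\hat C^{2b})+\hat C^{b_1}.$$

By (24), (25) and the Cauchy–Schwarz inequality, the first term contributes at most $K_d\,pq\Lambda^{1/2}b_0/n$.

On a cell $J$ of side $b$, the difference $\hat C^b-\hat C^{2b}$ is a constant matrix $\Delta_J\ge0$. Let $\Pi_J$ project onto the column space of $x_J$. Then

$$\Big|\sum_{k\in J}g_k'Q\Delta_Jx_k\Big|\le\|\Pi_Jg_J\|\,(\operatorname{tr}\Delta_J)^{1/2}\,|x_J\Delta_J^{1/2}|. \tag{26}$$

Since $g$ is independent of $x$, (7) gives $\mathrm E\max_J\|\Pi_Jg_J\|^2\le K(q+\log p)\le Kb_0^d$. At scale $2b$, (23) gives $\sum_J\operatorname{tr}\Delta_J\le K_dq(n/b)^{d-1}$, and (25) gives $\mathrm E\sum_J|x_J\Delta_J^{1/2}|^2\le K_dpq\Lambda b/n$. Scale $b$ therefore contributes at most

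$$K_d\,pq\,\Lambda^{1/2}\,(b_0/n)\,(b_0/b)^{(d-2)/2}.$$

These bounds decrease geometrically when $d\ge3$. When $d=2$ there are at most $K\Lambda$ of them.

Finally, $\hat C^{b_1}$ is the constant $\hat C_0\le\hat C_k$. Inequality (26) for a single cell, together with (15), bounds its contribution by $Kpq(b_0/n)^{d/2}\le Kpq\,b_0/n$. The theorem follows because $b_0/n\le2[(q+\log p)/p]^{1/d}$. □

## 5 Correlated errors

Now let the $e_k$ be independent $N(0,\Sigma)$ vectors with $\Sigma>0$ unknown. The residuals of the linear model supply an independent estimator $\hat\Sigma$, where $\nu\hat\Sigma$ is Wishart with $\nu$ degrees of freedom and scale $\Sigma$. Define $\hat M_{\rm iso}$ by applying (5) to the vectors $\hat\Sigma^{-1/2}y_k$ and multiplying the fitted vectors by $\hat\Sigma^{1/2}$. Definitions (2), (3) and (4) are unchanged. The signal-to-noise ratio entering $\ell$ is now $c=\operatorname{tr}(M\Sigma^{-1}M')/(pq)$.

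**Theorem 6** *If $\nu\ge2q+4$, then for every preorder of width $w$, all $M$ and $\Sigma$, and every $0\le Q\le\Sigma^{-1}$,*

$$D_Q(\hat M_{\rm iso},M)\le K\Big(\frac{wq}p\Big)^{2/3}\ell^{1/3}+\frac{q+1}{\nu-q-1}.$$

*Proof* The estimator and the class (3) are equivariant under nonsingular linear maps of the responses, so assume $\Sigma=I$. Condition on $\hat\Sigma$ and pass to the coordinates $\hat\Sigma^{-1/2}y_k$. There the error covariance is $\Psi=\hat\Sigma^{-1}$ and the loss matrix is $Q_*=\hat\Sigma^{1/2}Q\hat\Sigma^{1/2}$. Put $\chi=\max\{\|\Psi\|,\|\Psi^{-1}\|\}\ge1$.

Up to a term free of $B$, the unbiased risk estimator is now

$$\hat r^\Psi(B)=\hat r_{Q_*}(B)-2(pq)^{-1}\sum_k\operatorname{tr}[Q_*B_k(\Psi-I)].$$

Completing the square in (10) gives, for $B\in\mathcal B_{Q_*}$,

$$\hat r^\Psi(\hat C)-\hat r^\Psi(B)\le q^{-1}\operatorname{tr}[Q_*(\Psi-I)^2]=q^{-1}\operatorname{tr}[Q(\hat\Sigma^{-1}-2I+\hat\Sigma)].$$

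Since $\mathrm E\hat\Sigma^{-1}=\nu(\nu-q-1)^{-1}I$, the right side has mean at most $(q+1)/(\nu-q-1)$.

The identity in (18) holds for the conditional bias of $\hat r^\Psi(\hat C)$, with $Q_*$ in place of $Q$. The standard Gaussian arrays in (17) become $\sqrt2\,\Psi^{-1/2}v$ and $\sqrt2\,\Psi^{-1/2}u$. The matrices $T$ needed in Lemma 1 are then $\Psi^{1/2}$ and $\Psi^{1/2}Q_*=Q\hat\Sigma^{1/2}$, both of norm at most $\chi^{1/2}$.

In the proof of Theorem 3, the bounds on $\mathrm E|x|^2$, on $\mathrm E\xi^2$ and on the expected bracket in (22) each grow by at most the factor $\chi$. So (19) holds for these $T$ with $K\chi^2\delta$ in place of $\delta$. The conditional bias is therefore at most $K\chi^2(wq/p)^{2/3}\ell^{1/3}$.

It remains to show $\mathrm E\chi^2\le K$. For $\|\hat\Sigma\|$ this follows from (7). For the inverse, let $j=\nu-q+1\ge\max\{6,\nu/2\}$. When $q\ge2$, Chen and Dongarra (2005, proof of Lemma 4.1) give

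$$\mathrm P(\lambda_{\min}(\hat\Sigma)\le t^2)\le(\nu t)^j/j!\le(2et)^j.$$

When $q=1$, the final bound follows from the chi-squared density. Since $j\ge6$, integration gives $\mathrm E\|\hat\Sigma^{-1}\|^2\le K$. □
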